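# How Much Bounded Noise Can Least Squares Tolerate? Sharp Dependence on the Order for ARX Systems

Claude

*Autonomous unpublished manuscript*

**Key Words**—Least squares estimation; worst-case identification; lower bounds; input design.

**Abstract**—Least squares identification of an $n$th order ARX system is studied for noise bounded by $\epsilon$. The systems are stable, have gain at most one, and obey a fixed conditioning bound described by a number $\beta\in[0,1/2)$. For Galois inputs whose period tends to infinity, and for $\epsilon\le cn^{-\beta}$, the worst-case parameter error over this class is $\epsilon\exp(\Theta(n^{1+2\beta}\epsilon^2))$ up to constant factors. At a fixed noise level it is exponential in $n$ even for a pure delay. Over the same range of $\epsilon$, a stepped sine input of length $O(n^2)$ gives error $O(\epsilon)$. For $\epsilon\ge Cn^{-\beta}$, no input keeps the least squares error finite over the class. All constants depend only on $\beta$.

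## 1. Introduction

Akçay and Khargonekar (1993) proved that the least squares estimate of an ARX model, computed from a long Galois sequence, has worst-case error $O(\epsilon)$ when the noise bound $\epsilon$ is small enough. Their constants deteriorate quickly with the order $n$. When both polynomials of the model have order $n$, their theorem requires $\epsilon<4^{-n}/(3n)$ (see Section 3.3). We determine how far this restriction can be relaxed, and what happens beyond it.

The closest lower bounds known to us concern finite impulse response (FIR) models and other models whose regressors contain no noise. Akçay and Hjalmarsson (1994) showed that, with pseudorandom inputs, the worst-case transfer function error of least squares diverges as the FIR order grows. See also Partington and Mäkilä (1995) and Akçay and Ninness (1998). In that setting the estimate is linear in the noise, and a well conditioned regression has Euclidean parameter error $O(\epsilon)$ at every order. Dahleh *et al.* (1993) and Harrison *et al.* (1998) bounded the experiment length needed by optimal algorithms. The latter obtained a length of order $n^2$ for the $\mathcal H_\infty$ norm. Tsiamis and Pappas (2021) found exponential lower bounds under stochastic noise, caused by weak excitation.

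In an ARX model the noise also enters the regressors. We show that this produces exponential errors in systems that are perfectly excited. Consider

$$y(t)=u(t-n)+v(t),\qquad |v(t)|\le\epsilon\le 1/90,$$

fitted with $n$ output lags and $n$ input lags. Its limiting noise-free regression matrix is the identity. With long Galois sequences, the worst-case least squares error is nevertheless of order $\epsilon\exp(\Theta(n\epsilon^2))$. With a stepped sine and $16n^2$ equations, the same algorithm has error at most $9\epsilon$.

For general systems, the conditioning changes the *power* of $n$. The exact power comes from the angle between past and future of Helson and Szegő (1960), whose sector argument we adapt to polynomials of degree $n$. We also use a standard change of measure for lower tails of Rademacher sums, in the spirit of Montgomery-Smith (1990).

1.1. *Notation.* The letter $z$ denotes both a complex variable and the delay, $(zu)(t)=u(t-1)$. For $f=\sum_k f_kz^k$, the norms $\|f\|_1$ and $\|f\|_2$ are those of the coefficient sequence, and $\|f\|_\infty$ is the supremum on the unit circle. For a set $I$ of integers, $f_I:=\sum_{k\in I}f_kz^k$. For a signal $w$,

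$$\|w\|_N^2:=\frac1N\sum_{t=n+1}^{N+n}w(t)^2 .$$

The letters $c,C$ denote positive constants that depend only on $\beta$ and may change from line to line.

## 2. The identification problem

Let $1\le m\le n$, and consider

$$Ay=Bu+v,\qquad A=1+\sum_{k=1}^na_kz^k,\qquad B=\sum_{k=1}^mb_kz^k. \tag{2.1}$$

The coefficients are real, and $A$ has no zero in the closed unit disk. Signals are defined for all integers $t$ and satisfy $|u(t)|\le1$ and $|v(t)|\le\epsilon$. Inputs that an experiment does not specify, such as past inputs, are arbitrary within this bound. The output is $y=Gu+A^{-1}v$, where $G=B/A=\sum_k g_kz^k$.

With

$$\theta=(a_1,\dots,a_n,b_1,\dots,b_m)^\top,$$
$$\varphi(t)=(-y(t-1),\dots,-y(t-n),u(t-1),\dots,u(t-m))^\top,$$

the model reads $y=\theta^\top\varphi+v$. The least squares estimate $\hat\theta_N$ minimizes $\|y-\vartheta^\top\varphi\|_N$ over $\vartheta\in\mathbf R^{n+m}$. Its worst-case error is

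$$e_N:=\sup_{v}\|\hat\theta_N-\theta\|_2 . \tag{2.2}$$

We put $e_N=\infty$ if some admissible noise makes the minimizer nonunique.

Associate with $x\in\mathbf R^{n+m}$ the polynomials $X=\sum_{i=1}^nx_iz^{i-1}$ and $Y=\sum_{i=1}^mx_{n+i}z^{i-1}$, and define

$$\lambda:=\min_{\|x\|_2=1}\|GX-Y\|_2^2,\qquad \mu:=\min_{\|X\|_2=1}\ \min_Y\|GX-Y\|_2^2 . \tag{2.3}$$

The number $\lambda$ is the conditioning constant of Akçay and Khargonekar (1993). It is the smallest eigenvalue of the limiting noise-free regression matrix. The number $\mu$ is the smallest eigenvalue of the Schur complement left after the input lags are eliminated.

We assume $\|G\|_\infty\le1$. Other bounds on the gain and the input amplitude reduce to this case by a change of units. Lemma A.1 then gives $\mu/2\le\lambda\le\mu$. For $0\le\beta<1/2$, let

$$\mathcal G_n(\beta):=\{\text{systems (2.1) with }\|G\|_\infty\le1,\ \mu\ge\cos^2\pi\beta\}, \tag{2.4}$$

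and put

$$s:=\sin\pi\beta,\qquad L:=\frac1{1-s}.$$

Every system of gain at most one with $\lambda>0$ belongs to the class with $\cos\pi\beta=\sqrt\lambda$. No separate bound on the poles is assumed.

## 3. Input sequences and the worst-case least squares error

3.1. *Two inputs.* A *Galois input* of degree $p$ is, for $t\ge1$, a maximal-length shift register sequence with values $\pm1$. We take $N=2^p-1$, its period. Each sign pattern of length $j\le p$ occurs $2^{p-j}$ times per period, except for one pattern that occurs once less.

Let $\xi$ be a two-sided sequence of independent uniform signs. For continuous $f$ on the compact product space $[-1,1]^{\mathbf Z}$,

$$\frac1N\sum_{t=n+1}^{N+n}f(u(t+\cdot))\longrightarrow\mathbb Ef(\xi)\qquad(p\to\infty). \tag{3.1}$$

This follows by approximating $f$ by a function of finitely many coordinates. The convergence is uniform over bounded equicontinuous families of functions.

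For the *stepped sine input*, choose an integer $D\ge2$ with $s^{D-1}\le1/20$. Put $T=Dn$ and $N=4T^2$, and set

$$u(t_j-k)=\cos\frac{\pi jk}{T},\qquad t_j:=n-1+2T(j+1),\qquad 0\le j,k<2T. \tag{3.2}$$

3.2. *Main results.* The lower bounds use one explicit all-pass system. For $n\ge2$ and $\ell=\lfloor n/2\rfloor$, it is

$$A(z)=\sum_{k=0}^{\ell}\binom{\beta}{k}(-z)^k,\qquad B(z)=z^nA(1/z),\qquad m=n. \tag{3.3}$$

For $\beta=0$ this is the pure delay.

**Theorem 3.1.** *Let $0\le\beta<1/2$ and $n\ge2$. Use Galois inputs, and put $\tau:=n^{1/2+\beta}\epsilon$.*

*(a) For every system in $\mathcal G_n(\beta)$ and every $\epsilon\le n^{-\beta}/(50L^4)$,*

$$\limsup_{p\to\infty}e_N\le14L^{3/2}\,\epsilon\,\exp(3750L^8\tau^2). \tag{3.4}$$

*(b) The system (3.3) belongs to $\mathcal G_n(\beta)$. For this system and every $\epsilon>0$,*

$$\liminf_{p\to\infty}e_N\ge c\,\epsilon\,\exp(c\tau^2). \tag{3.5}$$

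The exponential factor disappears if either the input or the criterion is changed.

**Theorem 3.2.** *Let the system belong to $\mathcal G_n(\beta)$.*

*(a) If $\epsilon\le n^{-\beta}/(90L^2)$, least squares with the input (3.2) satisfies*

$$e_N\le9\epsilon/\sqrt\lambda\le9\sqrt L\,\epsilon .$$

*(b) Let $\epsilon\le n^{-\beta}/(50L^4)$ and use Galois inputs. Estimate $\theta$ by any minimizer of $\max_{n<t\le N+n}|y(t)-\vartheta^\top\varphi(t)|$. The worst-case error of this estimate has upper limit at most $6L^{3/2}\epsilon$ as $p\to\infty$.*

The noise range in these results is optimal up to a constant factor.

**Theorem 3.3.** *For the system (3.3), let $\epsilon\ge Cn^{-\beta}$. For every input bounded by one, there are an admissible noise and a vector $x\ne0$ such that $x^\top\varphi(t)=0$ for all $t$. Thus a whole line of parameter vectors explains the data with the same noise, and $e_N=\infty$ for every $N$.*

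3.3. *Remarks.*

- The theorem of Akçay and Khargonekar (1993) assumes that $G$ is analytic and bounded by $M$ on $|z|<\rho$, where $\rho>1$. It requires $K_2\epsilon<\lambda$, with $K_2=3n(M+1)(1-\rho^{-1})^{-n}$. Let $m=n$. Taking $X=0$ in (2.3) gives $\lambda\le1$. Taking $X=1$ gives $\lambda\le\sum_{k\ge n}g_k^2\le M^2\rho^{-2n}$. Hence $\lambda\le M\rho^{-n}$, and
$$K_2/\lambda\ge3n\big(\rho^2/(\rho-1)\big)^n\ge3n4^n .$$
This is the restriction quoted in the introduction. It also shows that $\rho$, $M$ and $\lambda$ cannot all stay fixed as $n$ grows. We fix the gain and the conditioning.

- By Theorem 3.1, as $n\to\infty$ the limiting error is $O(\epsilon)$ over $\mathcal G_n(\beta)$ exactly when $\epsilon=O(n^{-1/2-\beta})$. The level $4^{-n}$ can therefore be raised to $n^{-1/2-\beta}$ and no further. The error tends to zero if $\tau^2\le c\log n$, and to infinity if $\tau^2\ge C\log n$.

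- As $T\to\infty$, the sample autocorrelation of (3.2) at each fixed lag tends to half that of unit white noise. The exponential gap between Theorems 3.1(b) and 3.2(a) is thus invisible in the input spectrum.

- Theorem 3.3 also applies to the set of all parameters consistent with the noise bound. It makes no claim about algorithms that impose prior bounds on $\theta$.

## 4. Conclusions

For well conditioned ARX systems of gain at most one, least squares with long Galois sequences has bounded noise gain up to the noise level $n^{-1/2-\beta}$. Past that level the gain grows exponentially in the squared noise bound. A stepped sine of quadratic length raises the level to $n^{-\beta}$, which no input can improve.

We have not optimized the constants in the exponents, and Theorem 3.1 does not treat short Galois sequences. We also leave open whether a length of order $n^2$ is necessary in Theorem 3.2(a).

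## A. Appendix—Proofs

For $x\in\mathbf R^{n+m}$, put $E:=GX-Y$ and $F:=X/A$. Then

$$x^\top\varphi(t+1)=-w(t),\qquad w:=Eu+Fv. \tag{A.1}$$

On the data record, $(\hat\theta_N-\theta)^\top\varphi$ is the orthogonal projection of $v$ onto the span of the regressors. Therefore

$$\|(\hat\theta_N-\theta)^\top\varphi\|_N\le\epsilon. \tag{A.2}$$

The upper bounds will follow from lower bounds on $\|x^\top\varphi\|_N$ for unit vectors $x$.

Let $\mathcal P$ be the space of complex polynomials of degree less than $n$, and let $\mathcal K:=\mathcal P/A$. This space is invariant under the backward shift $f\mapsto(f-f(0))/z$. It is also the model space $\mathcal H_2\ominus\Theta\mathcal H_2$ of the Blaschke product $\Theta:=z^nA(1/z)/A(z)$. Let $\Pi$ be the orthogonal projection onto $\mathcal K$.

**Lemma A.1.** *For a system in $\mathcal G_n(\beta)$, we have $\lambda\ge1-s=1/L$ and*

$$\|(I-\Pi)h\|_2\le s\|h\|_2\qquad(h\in\mathcal P), \tag{A.3}$$
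$$\|f_{[jn,\infty)}\|_2\le s^j\|f\|_2\qquad(f\in\mathcal K,\ j\ge0), \tag{A.4}$$
$$\|E_{[jn,\infty)}\|_2\le s^{j-1}\|E\|_2\qquad(j\ge1). \tag{A.5}$$

*Proof.* Let $P=(GX)_{[0,m)}$. The definition of the class gives

$$\|GX-P\|_2^2\ge(1-s^2)\|X\|_2^2,\qquad \|P\|_2\le s\|X\|_2 .$$

If $s>0$, then

$$\|P-Y\|_2^2\ge(1-s)\|Y\|_2^2-(s^{-1}-1)\|P\|_2^2\ge(1-s)\|Y\|_2^2-s(1-s)\|X\|_2^2 .$$

If $s=0$, then $P=0$ and the resulting inequality is trivial. Adding $\|GX-P\|_2^2$ gives $\|E\|_2^2\ge(1-s)\|x\|_2^2$. The choice $1-s^2=\mu$ shows that $\lambda\ge\mu/2$, and $\lambda\le\mu$ is immediate from (2.3).

Consider the Hankel matrix $\Gamma=(g_{i+j+m-n+1})_{i,j\ge0}$, where $g_k=0$ for $k\le0$. It is real and symmetric, with norm at most $\|G\|_\infty\le1$. Its columns are backward shifts of $z^{n-m-1}G\in\mathcal K$. Its range thus lies in $\mathcal K$, and by symmetry $\Gamma=\Gamma\Pi$.

If $h=z^{n-1}X(1/z)$, then

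$$z^m\Gamma h=(GX)_{[m,\infty)}=E_{[m,\infty)}. \tag{A.6}$$

Consequently,

$$\cos(\pi\beta)\|h\|_2\le\|\Gamma h\|_2\le\|\Pi h\|_2 .$$

Since $\Gamma$ is real, this extends to complex $h\in\mathcal P$ and proves (A.3).

The projections $\mathcal P\to\mathcal K$ and $\mathcal K\to\mathcal P$ are adjoint maps between spaces of the same dimension, so they have the same singular values. This gives (A.4) for $j=1$. Backward shift invariance gives it for every $j$. Finally, (A.5) follows from (A.4), (A.6) and $m\le n$. ∎

**Lemma A.2.** *For a system in $\mathcal G_n(\beta)$,*

$$\|1/A\|_\infty\le5L^{3/2}n^\beta .$$

*Proof.* If $\beta=0$, (A.4) shows that $1/A$ is a polynomial, so $A=1$. Assume $\beta>0$.

We use the theorem of Nehari (1957). For bounded $f$, the norm of the operator $h\mapsto(fh)_{(-\infty,0)}$ on $\mathcal H_2$ equals the distance from $f$ to $\mathcal H_\infty$, and this distance is attained.

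On the circle, $\bar A/A=z^{-n}\Theta$. For $h\in\mathcal H_2$ and $q\in\mathcal P$, (A.3) gives

$$|\langle\Theta h,q\rangle|=|\langle\Theta h,(I-\Pi)q\rangle|\le s\|h\|_2\|q\|_2 .$$

Hence there is $\eta\in\mathcal H_\infty$ with $\|\bar A/A-\eta\|_\infty\le s$. By symmetrization, we may take $\eta$ to have real coefficients.

The function $W=\eta A^2$ satisfies $\big|W-|A|^2\big|\le s|A|^2$ on the circle. By the Poisson formula, it has positive real part and maps the disk into the sector $|\arg W|\le\pi\beta$. Moreover,

$$W(0)\ge(1-s)\|A\|_2^2\ge1/L .$$

Thus $W^{1/(2\beta)}$ has nonnegative real part and is positive at zero. The standard distortion bound for such functions gives

$$|W(r\zeta)|\ge W(0)\Big(\frac{1-r}{1+r}\Big)^{2\beta},\qquad |\zeta|=1,\quad 0\le r<1 .$$

Since $|\eta|\le2$,

$$|A(r\zeta)|\ge(2L)^{-1/2}\Big(\frac{1-r}{1+r}\Big)^{\beta}. \tag{A.7}$$

It remains to pass to the circle. By (A.4), every $f\in\mathcal K$ satisfies

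$$|f(\zeta)|\le\|f\|_1\le L\sqrt n\,\|f\|_2 .$$

Write $A=\prod_{j=1}^n(1-\nu_jz)$, with $|\nu_j|<1$. The functions

$$\frac{\sqrt{1-|\nu_j|^2}}{1-\nu_jz}\prod_{i<j}\frac{z-\bar\nu_i}{1-\nu_iz},\qquad 1\le j\le n,$$

form an orthonormal basis of $\mathcal K$. The squared norm of evaluation at $\zeta$ is therefore $\Omega(\zeta)$, where

$$\Omega(z):=\sum_{j=1}^n\operatorname{Re}\frac{1+\nu_jz}{1-\nu_jz}.$$

So $\Omega\le L^2n$ on the circle, and by the maximum principle also in the disk. It follows that

$$r\frac{d}{dr}\log|A(r\zeta)|=\frac{n-\Omega(r\zeta)}2\ge-\frac{L^2n}2 .$$

For $r=\exp(-1/(L^2n))$, integration gives $|A(\zeta)|\ge e^{-1/2}|A(r\zeta)|$. Also $(1-r)/(1+r)\ge1/(3L^2n)$. Substitution in (A.7) yields

$$|A(\zeta)|^{-1}\le\sqrt{2eL}\,(3L^2n)^\beta\le5L^{3/2}n^\beta .\qquad∎$$

For unit vectors $x$, the two lemmas give

$$\|E\|_2\ge\sqrt\lambda\ge L^{-1/2},\qquad \|F\|_2\le5L^{3/2}n^\beta,\qquad F\in\mathcal K. \tag{A.8}$$

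**Proof of Theorem 3.1(a).** Fix a unit vector $x$. Let $\psi=\sum_{i<n}\pm z^i$ have independent uniform signs. We first estimate the filtered coefficients.

The Khintchine inequality, with its elementary constant $3^{-1/2}$, gives

$$\mathbb E_\psi|(\psi E)_k|\ge3^{-1/2}\|E_{(k-n,k]}\|_2\ge3^{-1/2}\frac{\|E_{(k-n,k]}\|_2^2}{\|E\|_2}.$$

When we sum over $0\le k<3n$, each index in $[0,2n)$ is counted $n$ times. By (A.5) and (A.8),

$$\mathbb E_\psi\|(\psi E)_{[0,3n)}\|_1\ge3^{-1/2}n(1-s^2)\|E\|_2\ge3^{-1/2}nL^{-3/2}.$$

By the Cauchy–Schwarz inequality, (A.4) and (A.8),

$$\mathbb E_\psi\|\psi F\|_1\le\sum_{k\ge0}\|F_{(k-n,k]}\|_2\le n(1+L)\|F\|_2\le10L^{5/2}n^{1+\beta}.$$

Since $3^{-1/2}-1/5>1/3$, whenever $50L^4n^\beta\epsilon\le\delta\le1$ we have

$$\mathbb E_\psi\Big[\delta\|(\psi E)_{[0,3n)}\|_1-\epsilon\|\psi F\|_1\Big]\ge\frac{\delta n}{3L^{3/2}}. \tag{A.9}$$

Define

$$Z_\psi(\xi):=\Big(\Big|\sum_{k\ge0}(\psi E)_k\xi_k\Big|-\epsilon\|\psi F\|_1\Big)_+ .$$

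For every admissible noise, (A.1) implies

$$|(\psi w)(t)|\ge Z_\psi(u(t),u(t-1),\dots). \tag{A.10}$$

Also $\mathbb E_\psi(\psi w)(t)^2=\sum_{i<n}w(t-i)^2$.

For a fixed system, $w$ is bounded uniformly in $x$, $v$ and $t$, so end effects in a time average are $O(1/N)$. The functions $Z_\psi^2$ form a bounded equicontinuous family. Averaging over the record and using (3.1) gives

$$n\|x^\top\varphi\|_N^2\ge\mathbb E_\psi\mathbb E_\xi Z_\psi^2-o(1), \tag{A.11}$$

uniformly in $x$ and $v$ as $p\to\infty$.

Choose $\delta=\max\{50L^4n^\beta\epsilon,\ n^{-1/2}\}\le1$, and introduce the probability density

$$J_\psi(\xi):=\prod_{k=0}^{3n-1}\big(1+\delta\,\xi_k\operatorname{sgn}(\psi E)_k\big).$$

It satisfies $\mathbb E_\xi J_\psi^2\le e^{3n\delta^2}$. Under this density, $\sum_k(\psi E)_k\xi_k$ has mean $\delta\|(\psi E)_{[0,3n)}\|_1$. Thus $\mathbb E_\xi[J_\psi Z_\psi]$ is at least the bracket in (A.9). By the Cauchy–Schwarz inequality,

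$$\big(\mathbb E_\psi\mathbb E_\xi Z_\psi^2\big)^{1/2}\ge\frac{\delta n}{3L^{3/2}}\,e^{-3n\delta^2/2}.$$

We have $\delta\sqrt n\ge1$ and $n\delta^2\le1+2500L^8\tau^2$. So (A.11) gives

$$\liminf_{p\to\infty}\ \inf_{v,\ \|x\|_2=1}\|x^\top\varphi\|_N\ge\frac{\exp(-3750L^8\tau^2)}{3e^{3/2}L^{3/2}}.$$

Together with (A.2), this proves (3.4). ∎

**Proof of Theorem 3.2.** We begin with (b). Every sign pattern of fixed length eventually occurs in the interior of the record. Hence (A.10) gives, for each $\psi$,

$$n\max_{n<t\le N+n}|x^\top\varphi(t)|\ge\|\psi E\|_1-\epsilon\|\psi F\|_1-o(1),$$

uniformly in unit $x$ and admissible $v$. Average over $\psi$ and use (A.9) with $\delta=1$. The maximum is then at least $1/(3L^{3/2})-o(1)$.

Both $\theta$ and the estimate have residuals bounded by $\epsilon$. Their difference $\hat x$ therefore satisfies $\max_t|\hat x^\top\varphi(t)|\le2\epsilon$, which proves (b).

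For (a), fix a unit vector $x$, and put

$$\omega_j=\pi j/T,\qquad \psi_j=\sum_{l<T}e^{i\omega_jl}z^l .$$

Write $\operatorname{rms}$ for the root mean square over $0\le j<2T$. Orthogonality gives

$$\operatorname{rms}\,(\psi_jf)_k=\|f_{(k-T,k]}\|_2 .$$

By (A.4), (A.5) and the choice of $D$,

$$\|f_{[bT,\infty)}\|_2\le20^{-b}\|f\|_2,\qquad f\in\{E,F\},\quad b\ge1. \tag{A.12}$$

From (3.2),

$$(\psi_jw)(t_j)=\sum_{k\ge0}(\psi_jE)_k\cos\omega_jk+r_j,$$

where

$$|r_j|\le2\sum_{k\ge2T}|(\psi_jE)_k|+\epsilon\sum_{k\ge0}|(\psi_jF)_k| .$$

Minkowski's inequality and (A.12) imply

$$\operatorname{rms}r_j\le\frac{2T}{19}\|E\|_2+3T\epsilon\|F\|_2 .$$

The main term equals

$$\tfrac12\big[(\psi_jE)(e^{-i\omega_j})+(\psi_jE)(e^{i\omega_j})\big].$$

Here $\psi_j(e^{-i\omega_j})=T$. Also $\psi_j(e^{i\omega_j})=0$ unless $j\in\{0,T\}$, in which case the two summands coincide. So the main term has modulus at least $\frac T2|E(e^{-i\omega_j})|$.

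Split $E$ into blocks of $2T$ coefficients. The rms of each block at the points $e^{-i\omega_j}$ equals its $2$-norm. By (A.12),

$$\operatorname{rms}E(e^{-i\omega_j})\ge\|E_{[0,2T)}\|_2-\sum_{b\ge1}\|E_{[2bT,\infty)}\|_2\ge0.99\|E\|_2 .$$

Combining these estimates with (A.8) and the bound on $\epsilon$, we get

$$\operatorname{rms}\,(\psi_jw)(t_j)\ge T\big(\tfrac13\|E\|_2-3\epsilon\|F\|_2\big)\ge\frac T6\sqrt\lambda .$$

The windows $(t_j-T,t_j]$ are disjoint and lie in $[n,N+n-1]$. Hence

$$\frac{2T^3\lambda}{36}\le\sum_j|(\psi_jw)(t_j)|^2\le TN\|x^\top\varphi\|_N^2 .$$

Since $N=4T^2$, this gives $\|x^\top\varphi\|_N^2\ge\lambda/72$. Now apply (A.2). ∎

From here on, $A$ and $B$ are given by (3.3). Let

$$A_*:=(1-z)^\beta=1-\sum_{k\ge1}\alpha_kz^k,\qquad \alpha_k\ge0 .$$

The partial sums of its coefficients are $q_k=\prod_{j=1}^k(1-\beta/j)$. For $0\le a\le1/2$ we have $-a-a^2\le\log(1-a)\le-a$. This gives

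$$q_k\le(k+1)^{-\beta}\quad(k\ge0),\qquad q_\ell\ge\ell^{-\beta}/3 .$$

The signs of the coefficients show that $|A|\ge A(1)=q_\ell>0$ on the closed disk. Put $\sigma:=q_\ell/\sqrt\ell$. Since $2\ell\le n\le3\ell$,

$$\tfrac13n^{-1/2-\beta}\le\sigma\le3n^{-1/2-\beta}. \tag{A.13}$$

**Lemma A.3.** *The system (3.3) belongs to $\mathcal G_n(\beta)$.*

*Proof.* We have $B(0)=0$, and $G=z^n\bar A/A$ has modulus one on the circle. It therefore suffices to show that $\|(GX)_{[0,n)}\|_2\le s\|X\|_2$. This will follow if the Hankel operator $h\mapsto(h\bar A/A)_{(-\infty,0)}$ has norm at most $s$.

The coefficients of $1/A=\sum_{j\ge0}(1-A)^j$ are nonnegative and bounded by those of $1/A_*$. Both $A_*$ and $1/A_*$ lie in $\mathcal H_2$, because $\beta<1/2$. For $k\ge1$, it follows that

$$0\le-(\bar A/A)_{-k}\le\sum_{j\ge0}\alpha_{k+j}(1/A_*)_j=-(\bar A_*/A_*)_{-k}.$$

By this entrywise comparison, the Hankel norm for $A$ is at most that for $A_*$. Since $|\arg A_*|\le\pi\beta/2$, the latter is at most

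$$\|\bar A_*/A_*-\cos\pi\beta\|_\infty\le\sin\pi\beta .\qquad∎$$

The next lemma gives a small filter which, added to $B$, lowers the order of the system.

**Lemma A.4.** *There are a real polynomial $R$ and a real strictly causal filter $\Delta$ with the following properties.*

*(i) $R(0)=1$, $\deg R<\ell$, and $R$ has no zero in the closed disk.*

*(ii) $X_0:=AR$ and $Y_0:=R(B+\Delta)$ are polynomials of degree less than $n$, and $Y_0(0)=0$.*

*(iii) $\|\Delta\|_2\le C\sigma$ and $\|\Delta\|_1\le Cn^{-\beta}$.*

*(iv) $\|R\cdot(1-(1+\kappa/\ell)z)\|_1\le3+\kappa$ for all $\kappa\ge0$.*

*Proof.* Let $r=e^{-1/\ell}$, and define

$$S:=\sum_{|k|<\ell}\Big(1-\frac{|k|}\ell\Big)r^kz^k,\qquad R:=S_{[0,\infty)},\qquad \Delta:=-\frac{BS}R .$$

Direct multiplication gives

$$(1-rz)R=1-U,\qquad U:=\frac1\ell\sum_{k=1}^\ell r^kz^k,$$

$$V:=(1-rz)S=\frac1\ell\sum_{k=-\ell+1}^0r^kz^k-U .$$

Since $\|U\|_1\le\int_0^1e^{-t}dt=1-1/e$, property (i) holds and $\|(1-U)^{-1}\|_1\le e$. Property (iv) follows from $\|1-U\|_1\le2$, $\|R\|_1\le\ell$ and $1+\kappa/\ell-r\le(\kappa+1)/\ell$.

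The powers in $B$ lie in $[n-\ell,n]$. The lowest power in $BS$ is thus at least $n-2\ell+1\ge1$, so $\Delta$ is strictly causal. Moreover, $Y_0=B(R-S)$ has powers only in $[1,n-1]$, and $\deg X_0\le2\ell-1<n$. This proves (ii).

For (iii), write $\Delta=-BV/(1-U)$. As formal series,

$$A(1/z)V=\Big(\sum_{k\ge0}q_{\min(k,\ell)}z^{-k}\Big)\,(1-z^{-1})V .$$

The factor $(1-z^{-1})V$ has powers in $[-\ell,\ell]$. Its $1$-norm is the total variation of the coefficients of $V$, which is at most $8/\ell$. The left side has powers in $[-2\ell+1,\ell]$, and only terms with $k<3\ell$ contribute to that range. Young's inequality gives

$$\|BV\|_2\le\frac8\ell\Big(\sum_{k<3\ell}q_{\min(k,\ell)}^2\Big)^{1/2}\le8\Big(\frac3{1-2\beta}\Big)^{1/2}\ell^{-1/2-\beta}.$$

Also $\|BV\|_1\le\sqrt{3\ell}\,\|BV\|_2$. Multiplication by $(1-U)^{-1}$ increases either norm by a factor of at most $e$. ∎

**Proof of Theorem 3.3.** Take $v=\Delta u$, which is admissible when $\epsilon\ge\|\Delta\|_1$. Then $y=(Y_0/X_0)u$, so $X_0y-Y_0u=0$. The coefficient vector $x$ of $(X_0,Y_0)$ is nonzero and satisfies $x^\top\varphi(t)=0$ for all $t$. ∎

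**Proof of Theorem 3.1(b).** Membership in the class is Lemma A.3. The noise $v(t)=\epsilon u(t-1)$ is fitted exactly by increasing $b_1$ by $\epsilon$, so

$$e_N\ge\epsilon. \tag{A.14}$$

To obtain the exponential factor, we add a small anticausal term to $\Delta$. Only a distant parameter vector can fit this term. We then clip the noise and show that the distant vector still fits better than every nearby one.

*Step 1: the noise.* For a parameter $\kappa\ge1$, put

$$\zeta:=\frac1{1+\kappa/\ell},\qquad \Lambda:=\sqrt{1-\zeta^2}\,\frac z{z-\zeta}=\sqrt{1-\zeta^2}\sum_{j\ge0}\zeta^jz^{-j},$$

and let $\Delta_\kappa:=\Delta+\sigma\Lambda$. Since $\|\Lambda\|_2=1$, we have $\|\Delta_\kappa\|_2\le C_0\sigma$, where $C_0\ge1$ depends only on $\beta$.

Let $v$ be $\Delta_\kappa u$ clipped to $[-\epsilon,\epsilon]$, and put $d:=v-\Delta_\kappa u$. This noise is admissible, since the input is fixed in advance.

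For a parameter vector $\theta+x$, write $\tilde A=A+zX$, $\tilde B=B+zY$ and $H=\tilde A/A$. Its residual is

$$\tilde Ay-\tilde Bu=\big[H(B+\Delta_\kappa)-\tilde B\big]u+Hd. \tag{A.15}$$

The squared $\|\cdot\|_N$ norm of (A.15) is quadratic in $x$. By (3.1), its coefficients converge to those obtained when $u$ is replaced by $\xi$. The residual norm thus converges, uniformly on bounded sets, to the root mean square $\mathcal R(x)$ of the corresponding stationary process.

Let $d_0$ be the root mean square of $d$ in this stationary model. The process $Hd$ has root mean square at most $\|H\|_\infty d_0$. Put $a:=\epsilon/(C_0\sigma)$. Hoeffding's inequality gives

$$d_0^2\le\int_0^\infty4t\exp\Big(-\frac{(\epsilon+t)^2}{2C_0^2\sigma^2}\Big)dt\le4C_0^2\sigma^2e^{-a^2/2}. \tag{A.16}$$

*Step 2: a vector with small residual.* Take

$$\tilde A=X_0(1-z/\zeta),\qquad \tilde B=Y_0(1-z/\zeta)-\frac{\sigma\sqrt{1-\zeta^2}}\zeta\,zR .$$

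These polynomials have degree at most $n$, with $\tilde A(0)=1$ and $\tilde B(0)=0$. They therefore define a parameter vector $\theta+x_*$. For this vector $H=R(1-z/\zeta)$, and the bracket in (A.15) vanishes. By Lemma A.4(iv),

$$\mathcal R(x_*)\le(3+\kappa)d_0\le4\kappa d_0. \tag{A.17}$$

*Step 3: nearby vectors have large residuals.* For any $x$, the series

$$H(B+\Delta)-\tilde B=\tilde AY_0/X_0-\tilde B$$

contains only positive powers of $z$. So does $(H-H(\zeta))\Lambda$. The part of the bracket in (A.15) with nonpositive powers is thus $\sigma H(\zeta)\Lambda$. Hence

$$\mathcal R(x)\ge\sigma|H(\zeta)|-\|H\|_\infty d_0 .$$

Suppose $\|x\|_2\le\sigma\sqrt\kappa/2$. We have $|A|\ge q_\ell=\sigma\sqrt\ell$ and $\zeta^2/(1-\zeta^2)\le\ell/(2\kappa)$. Therefore

$$|H(\zeta)-1|\le\frac{\zeta\|x\|_2}{q_\ell\sqrt{1-\zeta^2}}\le\frac1{2\sqrt2}<\frac12,$$

$$\|H\|_\infty\le1+\frac{\sqrt n\,\|x\|_2}{q_\ell}\le1+\sqrt\kappa\le2\kappa .$$

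Throughout this ball, then,

$$\mathcal R(x)\ge\sigma/2-2\kappa d_0. \tag{A.18}$$

*Step 4: the choice of $\kappa$.* Set $\kappa:=e^{a^2/4}/(25C_0)$, and suppose first that $\kappa\ge1$. By (A.16),

$$\kappa d_0\le2\sigma/25<\sigma/12 .$$

The lower bound (A.18) then strictly exceeds the upper bound (A.17). By uniform convergence, for all large $p$ no least squares minimizer lies in the ball of radius $\sigma\sqrt\kappa/2$ about $\theta$. Using $e^{a^2/16}\ge a/2$, we obtain

$$\liminf_{p\to\infty}e_N\ge\frac{\sigma e^{a^2/8}}{10\sqrt{C_0}}\ge\frac{\epsilon\,e^{a^2/16}}{20C_0^{3/2}} .$$

If $\kappa<1$, then $e^{a^2/16}<(25C_0)^{1/4}\le20C_0^{3/2}$, and the same final bound follows from (A.14). Finally, (A.13) gives $a\ge\tau/(3C_0)$, which proves (3.5). ∎
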